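# Constrained Shortest Paths: Closing the Gap of the Linear Programming Relaxation by Link Elimination

Claude

*Autonomous unpublished manuscript*

***Abstract*— The constrained shortest path (CSP) problem asks for a cheapest path whose delay meets a given bound. Its linear programming (LP) relaxation has an unbounded integrality gap. We ask how much of this gap remains when the relaxation itself is used to eliminate links. Fix a cost budget, and repeatedly delete any link whose forced use drives the LP value above the budget. For directed networks with nonnegative costs and delays, we prove that the worst-case gap of the resulting lower bound is exactly 2. If the test is nested to depth $r$, the worst-case gap lies between $1+1/r$ and $1+24/r$. These bounds do not depend on the size of the network, and the delay bound is always met exactly. It follows that branch-and-bound on the ordinary relaxation, with an explicit branching rule and a binary search on the budget, is a polynomial-time approximation scheme. On acyclic networks, the same gap bounds hold for the Lovász–Schrijver and Sherali–Adams hierarchies, provided the cost budget is included as a constraint. For $\ell$ additive constraints, depth $r$ yields a path that meets every bound within a factor $1+2\ell^2/r$.**

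***Index Terms*— Constrained shortest path, QoS routing, Lagrangian relaxation, integrality gap, branch-and-bound, lift-and-project.**

## I. Introduction

Many network services need a route that is both inexpensive and fast. When cost and delay add up along a path, choosing such a route is the constrained shortest path (CSP) problem. The problem is NP-hard. It has fully polynomial approximation schemes based on scaling and dynamic programming [10], [16], but much of the computational work on it starts from its LP relaxation.

The relaxation can be solved from the dual side, by the method of Handler and Zang [9] or the LARAC algorithm [12]. Xiao, Thulasiraman and Xue [24] solved it from the primal side with their NBS algorithm. An optimal basic solution divides one unit of flow between at most two paths, and the performance bound in [24] deteriorates as the flow on the feasible path tends to zero. An example in [24] shows that the gap can be arbitrarily large. The authors conclude that the relaxation approach cannot give a constant factor.

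Exact solvers use the relaxation in a second way: they discard nodes and links through which every path is provably too expensive. Such tests appear in Beasley and Christofides [2], Mehlhorn and Ziegelmann [19], and Dumitrescu and Boland [6]. Muhandiramge and Boland [20] interleave elimination with the solution of a separate Lagrangian dual for each node. We know of no worst-case analysis of the bound obtained in this way. This suggests a question: *does the unbounded gap survive elimination?*

The closest results concern the knapsack problem, whose minimization form is the CSP problem on a series of pairs of parallel links. Bienstock and McClosky [4] obtained gap $1+\epsilon$ from disjunctions that depend on the costs. Karlin, Mathieu and Nguyen [13] showed that the Lasserre hierarchy converges at rate $1+O(1/r)$ for the maximization form. For the minimization form, its gap remains unbounded for linearly many rounds [14]. Chlamtáč, Friggstad and Georgiou [5] showed the benefit of adding a bound on the objective before lifting, and we use that device. Encz, Mastrolilli and Vercesi [7] showed that branch-and-bound is an approximation scheme for knapsack and scheduling problems. Relaxations that do not depend on the costs, as in [1], are a separate subject.

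Arguments of this kind usually fix a few expensive elements, after which rounding is harmless. The same idea underlies the schemes for constrained spanning trees [22] and budgeted matchings [3]. It does not suffice for paths, because the two paths of a basic solution may differ in a long sequence of cheap links. The conditioning arguments that we know for flow formulations use a number of rounds that grows with the size or depth of the network [18], [21].

In this paper we show that one level of elimination reduces the worst-case gap to exactly 2, and that $r$ levels reduce it to $1+\Theta(1/r)$. The first result comes from an exchange argument on a path of extremal ratio. The second comes from a potential function that compares shortest distances at a multiplier $\lambda$ and at $\lambda/2$. The results describe the strength of the relaxation. They do not improve the running times of [10], [16].

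Section II defines elimination. Section III analyzes one level, and Section IV analyzes $r$ levels. Section V gives the branch-and-bound algorithm. Section VI treats lift-and-project hierarchies and proves the lower bounds. Section VII considers several constraints, and Section VIII summarizes.

## II. The CSP Problem: LP Relaxation and Link Elimination

Let $G(V,E)$ be a directed network with $n$ nodes and $m$ links, with parallel links allowed. Each link $e$ has a nonnegative integer cost $c(e)$ and a nonnegative integer delay $d(e)$. We are given distinct nodes $s,t$ and an integer $\Delta\ge0$. All paths and walks are directed.

An $s$-$t$ walk $p$ is *feasible* if $d(p)\le\Delta$. Let $OPT$ be the least cost of a feasible path. Every $s$-$t$ walk contains an $s$-$t$ path of no greater cost or delay, so it suffices to construct feasible walks. For $\lambda\ge 0$ we write $c_\lambda=c+\lambda d$.

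### A. Chains and Their Relaxations

*Definition 1:* A *chain* is a sequence
$$\mathcal C=(H_0,f_1,H_1,\dots,f_k,H_k).$$
The $f_i$ are links, called *pinned*, and the $H_j$ are subsets of $E$, called *segments*. Segment $H_j$ has terminals $s_j,t_j$, where $s_0=s$, $t_k=t$ and $f_j=(t_{j-1},s_j)$. A *route* of $\mathcal C$ is a walk $p_0f_1p_1\cdots f_kp_k$ in which $p_j$ is an $s_j$-$t_j$ walk in $H_j$, possibly empty.

We use two operations on a link $e\in H_j$.

1) To *delete* $e$ is to remove it from $H_j$.
2) To *pin* $e$ is to replace $H_j$ by the three entries $H_j,e,H_j$.

Every route of the original chain is a route of at least one of the two resulting chains. In an acyclic network, the operations correspond to fixing the flow on $e$ at 0 or 1.

The relaxation of a chain is the following problem.

**RELAX($\mathcal C$):** Find a probability distribution on the routes of $\mathcal C$ that has mean delay at most $\Delta$ and minimum mean cost.

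Its value is denoted by $z(\mathcal C)$, with $z(\mathcal C)=\infty$ if it is infeasible. By flow decomposition, this is the usual flow relaxation on the network obtained by placing copies of the segments in series. For the trivial chain $(E)$ it is the problem RELAX-CSP of [24]. Put
$$L(\lambda)=\min\{c_\lambda(p)\mid p\text{ is a route of }\mathcal C\}-\lambda\Delta .$$

*Fact 1:* Suppose $z(\mathcal C)<\infty$. Then $z(\mathcal C)=\max_{\lambda\ge0}L(\lambda)$. For a maximizer $\lambda^*$, some $c_{\lambda^*}$-shortest route has delay at most $\Delta$. If $\lambda^*>0$, some $c_{\lambda^*}$-shortest route has delay at least $\Delta$.

The first statement is LP duality. The other two say that the right derivative of $L$ at $\lambda^*$ is nonpositive and the left derivative is nonnegative. The two routes are found by Dijkstra's algorithm, breaking ties by least delay and by least cost, respectively.

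### B. Elimination

*Definition 2:* Fix a budget $K\ge0$. A chain $\mathcal C$ is *0-consistent* if $z(\mathcal C)\le K$. For $r\ge1$, it is *$r$-consistent* if deleting some links, possibly none, gives a chain $\mathcal C'$ such that

1) $z(\mathcal C')\le K$, and
2) pinning any link in any segment of $\mathcal C'$ gives an $(r-1)$-consistent chain.

We call $\mathcal C'$ a *witness*. Let $z_r$ be the infimum of the budgets for which $(E)$ is $r$-consistent.

Consistency is preserved when links are added to segments or $K$ is increased. It can therefore be tested greedily: delete links that violate condition 2) as long as there are any, and then check condition 1). No link of a witness is ever deleted. For fixed $r$ this takes polynomial time.

For $r=1$, a link $e=(u,v)$ is deleted exactly when, for some $\lambda\ge0$,
$$\mathrm{dist}_\lambda(s,u)+c_\lambda(e)+\mathrm{dist}_\lambda(v,t)-\lambda\Delta>K .$$
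Here $\mathrm{dist}_\lambda$ is the $c_\lambda$-distance in the current network. This is the familiar Lagrangian test, applied with all multipliers and repeated until it has no effect.

*Lemma 1:* $z_0\le z_1\le z_2\le\cdots\le OPT$.

*Proof:* Deletion cannot decrease $z$, so a 1-consistent chain is 0-consistent. By induction, an $r$-consistent chain is $(r-1)$-consistent.

Suppose a chain has a feasible route of cost at most $K$. In each segment, delete the links that the route does not use there. Pinning any remaining link preserves the route. By induction on $r$, the chain is $r$-consistent for all $r$. ■

*Example 1:* Take nodes $0,1,\dots,N$, with $s=0$ and $t=N$. For each $i\ge1$ there is a link $(i-1,i)$ of cost 1 and delay 0. For all $i<j$ there is a shortcut $(i,j)$ of cost 0 and delay $M$. Let $\Delta=M-1$.

A feasible path uses no shortcut, so $OPT=N$. Sending flow $1-1/M$ along the shortcut $(0,N)$ shows that $z_0\le N/M$. Thus the gap is unbounded, although every link lies on a path of cost at most 1. Pinning a middle unit-cost link raises the LP value to at least $N/2$, since each shortcut then saves at most $N/2$.

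## III. One Level of Elimination

*Theorem 1:* $OPT\le 2z_1$.

*Proof:* Suppose $(E)$ is 1-consistent for the budget $K$, and let $(H)$ be a witness. We show that $H$ contains a feasible path of cost at most $2K$. It contains some feasible path, because its relaxation is feasible. We may assume that all its feasible paths cost more than $K$. Put
$$\sigma=\max\left\{\frac{\Delta-d(p)}{c(p)-K}\ \middle|\ p\text{ is a feasible path in }H\right\}\ge0,$$
and let $P$ be a cheapest path attaining the maximum. For an $s$-$t$ walk $W$ in $H$, define
$$g(W)=d(W)-\Delta+\sigma\,(c(W)-K).$$
Then $g(P)=0$, and $g(p)\ge0$ for every feasible path $p$ in $H$.

We first establish the following statement.

($*$) If $c(W)\ge K$, then $g(W)\ge0$, and equality implies $c(W)\ge c(P)$.

Suppose $c(W)\ge K$ and $g(W)\le0$. Then $d(W)\le\Delta$. So $W$ contains a feasible path $p$ with $c(p)\le c(W)$ and $0\le g(p)\le g(W)\le0$. Hence $g(W)=0$ and $p$ attains $\sigma$. The choice of $P$ gives $c(W)\ge c(p)\ge c(P)$, which proves ($*$).

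Now assume that $c(P)\ge2K$. Write $P=P_1eP_2$, where $e$ is the first link at which the accumulated cost reaches $c(P)/2$. Both $P_1e$ and $eP_2$ cost at least $K$.

Let $Q=Q_1eQ_2$ be any $s$-$t$ walk in $H$ through $e$, and form
$$W'=P_1eQ_2,\qquad W''=Q_1eP_2 .$$
Both walks cost at least $K$. By ($*$),
$$g(Q)=g(P)+g(Q)=g(W')+g(W'')\ge0. \tag{1}$$

Pinning $e$ gives a 0-consistent chain. So some distribution on walks through $e$ has mean cost at most $K$ and mean delay at most $\Delta$. The mean of $g$ under this distribution is at most zero. By (1), $g$ vanishes on its support.

Choose $Q$ in the support with $c(Q)\le K$. For this $Q$ we have $g(W')=g(W'')=0$, and ($*$) gives
$$c(P)+c(Q)=c(W')+c(W'')\ge2c(P).$$
Thus $c(Q)\ge c(P)>K$, a contradiction. Hence $c(P)<2K$. ■

The factor 2 is best possible, as shown in Section VI.

## IV. Higher Levels of Elimination

The proof of Theorem 1 pins a link of one particular path. At the next level, the rest of that path may have been deleted. We therefore need a measure of progress that deletions cannot reduce.

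### A. A Potential Function

Fix a number $\rho\ge0$. For a multiplier $\lambda\ge0$, define the link weight
$$a=c+c_\lambda=2c_{\lambda/2}.$$
Within a given segment, let $A(u,v)$ and $B(u,v)$ be the distances from $u$ to $v$ under $a$ and $c_\lambda$, respectively. Write $A_j=A(s_j,t_j)$ and $B_j=B(s_j,t_j)$, and put $D_j=A_j-B_j\ge0$. The number $D_j$ is small exactly when segment $j$ has a path that is both cheap and nearly $c_\lambda$-shortest.

*Definition 3:* The *potential* of a chain that has a route is
$$\Psi(\mathcal C,\lambda)=\sum_{j=0}^k\big(A_j+\min\{A_j,B_j+\rho\}\big)+2\sum_{i=1}^k a(f_i)-2\lambda\Delta. \tag{2}$$
A chain with no route has potential $\infty$. The *gain* of a link in a segment, at the multiplier $\lambda$, is the change in $\Psi(\cdot,\lambda)$ caused by pinning it.

*Lemma 2:* Let $z(\mathcal C)<\infty$, and let $\lambda^*$ maximize $L$.

a) $\Psi(\mathcal C,0)\ge0$, and $\Psi(\mathcal C,\lambda)\le4z(\mathcal C)$ for all $\lambda\ge0$.

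b) Deleting links does not decrease $\Psi(\cdot,\lambda)$.

c) $\Psi(\mathcal C,\max\{\lambda,\lambda^*\})\ge\Psi(\mathcal C,\lambda)$ for all $\lambda\ge 0$.

*Proof:* At $\lambda=0$ every term of (2) is nonnegative. Bounding each minimum in (2) by $A_j$ and using $a=2c_{\lambda/2}$, we get
$$\Psi(\mathcal C,\lambda)\le4L(\lambda/2)\le4z(\mathcal C).$$
This proves a). Part b) holds because (2) is nondecreasing in every $A_j$ and $B_j$.

For c), rewrite (2) as
$$\Psi(\mathcal C,\lambda)=2L(\lambda)+\sum_j\big(D_j+\min\{D_j,\rho\}\big)+2\sum_i c(f_i).$$
The function $B_j(\lambda)$ is concave and piecewise linear, and $D_j(\lambda)=2B_j(\lambda/2)-B_j(\lambda)$. Except at finitely many points, the derivative of $D_j$ is $B_j'(\lambda/2)-B_j'(\lambda)\ge0$. So $D_j$ is nondecreasing in $\lambda$. Since also $L(\lambda^*)\ge L(\lambda)$, part c) follows. ■

The next lemma describes a chain in which no pin makes much progress.

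*Lemma 3:* Suppose a chain has a route and all its gains at $\lambda$ are at most $\rho$. Let $e=(u,v)\in H_j$, and let $S$ be an $a$-shortest $v$-$t_j$ path in $H_j$. Then
$$c(eS)+\big[c_\lambda(eS)-B(u,t_j)\big]\le3\rho. \tag{3}$$

*Proof:* For any link $e=(u,v)\in H_j$, write $A',B'$ for the two distances from $s_j$ to $u$, and $A'',B''$ for those from $v$ to $t_j$. They are finite because the gain is finite. The gain of $e$ equals $X+Y$, where
$$X=A'+a(e)+A''-A_j,$$
$$Y=\min\{A',B'+\rho\}+a(e)+\min\{A'',B''+\rho\}-\min\{A_j,B_j+\rho\}.$$

The triangle inequality gives $X\ge0$. We also have $Y\ge0$. Indeed, if the first two minima equal $A'$ and $A''$, then the first three terms of $Y$ add up to at least $A_j$. Otherwise they add up to at least $B'+c_\lambda(e)+B''+\rho\ge B_j+\rho$. Hence $X\le\rho$ and $Y\le\rho$ for every link.

We claim that $D_j\le2\rho$. Suppose not, and follow a $c_\lambda$-shortest $s_j$-$t_j$ path. Let $e=(u,v)$ be its first link with $A(s_j,v)>B(s_j,v)+\rho$. Such a link exists because $D_j>\rho$. Then $A'\le B'+\rho$, so
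$$Y=A'+a(e)+\min\{A'',B''+\rho\}-B_j-\rho .$$

**Case 1:** The minimum equals $A''$. Then $Y\ge A_j-B_j-\rho>\rho$.

**Case 2:** The minimum equals $B''+\rho$. Since $B_j=B(s_j,v)+B''$, we get $Y\ge A(s_j,v)-B(s_j,v)>\rho$.

Both cases contradict $Y\le\rho$, and the claim follows.

For the link $e$ in the statement, we now have
$$A'+a(eS)\le A_j+\rho\le B_j+3\rho\le B'+B(u,t_j)+3\rho .$$
Since $A'\ge B'$ and $a=c+c_\lambda$, this gives (3). ■

### B. Extracting a Feasible Path

*Lemma 4:* Let $z=z(\mathcal C)<\infty$, let $\lambda^*$ maximize $L$, and let $\lambda\ge\lambda^*$. If all gains at $\lambda$ are at most $\rho$, then a feasible route of cost at most $z+6\rho$ can be found in polynomial time.

*Proof:* For a route $W$ put $w(W)=c(W)+\lambda^*(d(W)-\Delta)$. Every $c_{\lambda^*}$-shortest route has $w=z$. If $\lambda^*=0$, or if such a route has delay exactly $\Delta$, we obtain a feasible route of cost $z$.

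Otherwise Fact 1 gives $c_{\lambda^*}$-shortest routes $p$ and $q$ with $d(p)\le\Delta<d(q)$. Replace the pieces of $q$ by those of $p$, one segment at a time. Every intermediate route is $c_{\lambda^*}$-shortest. Taking two consecutive routes between which the delay crosses $\Delta$, we may assume that $p$ and $q$ differ only in one segment $H_j$.

Let $e_1,\dots,e_h$ be the links of $p$ in that segment, with $e_i=(u_i,v_i)$. We have $h\ge1$. Otherwise the piece of $q$ would have zero $c_{\lambda^*}$-weight, and hence zero delay, contradicting $d(q)>d(p)$.

Let $S_i$ be an $a$-shortest $v_i$-$t_j$ path in $H_j$, where $a=c+c_\lambda$ and $S_h$ is taken to be empty. Put $W_0=q$. For $1\le i\le h$, let $W_i$ use $e_1\cdots e_iS_i$ in segment $j$ and agree with $p$ elsewhere. Thus $W_h=p$.

Let $\theta=\lambda^*/\lambda\in(0,1]$, and let $B^*$ denote $c_{\lambda^*}$-distance in $H_j$. We have $c_{\lambda^*}=\theta c_\lambda+(1-\theta)c$, and therefore $B^*\ge\theta B$. Since $p$ is $c_{\lambda^*}$-shortest, for $i\ge1$,
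$$\begin{aligned}
w(W_i)-z&=c_{\lambda^*}(e_iS_i)-B^*(u_i,t_j)\\
&\le\theta\big[c_\lambda(e_iS_i)-B(u_i,t_j)\big]+(1-\theta)\,c(e_iS_i)\le3\rho .
\end{aligned}$$
The last step uses (3), in which both summands are nonnegative. Also $w(W_0)=z$.

Let $i\ge1$ be the first index for which $W_i$ is feasible. Then $d(W_{i-1})>\Delta$, so
$$c(W_{i-1})\le w(W_{i-1})\le z+3\rho .$$
The part of $W_i$ outside $e_iS_i$ is also part of $W_{i-1}$. Using (3) again,
$$c(W_i)\le c(W_{i-1})+c(e_iS_i)\le z+6\rho .$$
All the walks involved are obtained by shortest path computations. ■

### C. The Bound for $r$ Levels

*Theorem 2:* For every $r\ge1$, $OPT\le(1+24/r)\,z_r$.

*Proof:* Let $(E)$ be $r$-consistent for the budget $K$, and put $\rho=4K/r$. Suppose that $OPT>K+6\rho$. We construct chains $\mathcal C_0,\dots,\mathcal C_r$ and multipliers $\lambda_0,\dots,\lambda_r$ such that $\mathcal C_i$ is $(r-i)$-consistent. Start with $\mathcal C_0=(E)$ and $\lambda_0=0$.

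For $i<r$, let $\mathcal C'$ be a witness for $\mathcal C_i$, and let $\lambda^*$ be an optimal multiplier of $\mathcal C'$. Put $\lambda_{i+1}=\max\{\lambda_i,\lambda^*\}$. By Lemma 2 b) and c),
$$\Psi(\mathcal C',\lambda_{i+1})\ge\Psi(\mathcal C_i,\lambda_i).$$
Since $z(\mathcal C')+6\rho<OPT$, Lemma 4 shows that some link of $\mathcal C'$ has gain greater than $\rho$ at $\lambda_{i+1}$. Pin this link to obtain $\mathcal C_{i+1}$, which is $(r-i-1)$-consistent.

The potential starts at a nonnegative value and rises by more than $\rho$ at each step. Hence $\Psi(\mathcal C_r,\lambda_r)>r\rho=4K$. But $z(\mathcal C_r)\le K$, contradicting Lemma 2 a). Therefore $OPT\le K+6\rho=(1+24/r)K$. ■

## V. A Branch-and-Bound Algorithm and Its Complexity

The proof of Theorem 2 supplies a branching rule: choose a link of large gain. All gains in a segment are obtained from four runs of Dijkstra's algorithm, forward and backward under each of $a$ and $c_\lambda$.

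Given $K\ge0$ and $0<\epsilon\le1$, put $r=\lceil24/\epsilon\rceil$ and $\rho=4K/r$. The algorithm starts with the call SEARCH$((E),0)$.

**Algorithm 1** SEARCH($\mathcal C,\lambda$)

```
loop
   Solve RELAX(C), obtaining its value z
   if z > K then return
   λ ← max{λ, λ*}, where λ* is an optimal multiplier of C
   if every gain at λ is at most ρ then
      Output the route of Lemma 4 and halt the entire search
   end if
   Choose a segment and a link e in it with gain greater than ρ
   SEARCH(C with e pinned, λ)      {arguments are passed by value}
   Delete e from that segment of C
end loop
```

*Theorem 3:* Algorithm 1 solves at most $4\,r!\,m^r$ relaxations. It either outputs a feasible walk of cost at most $(1+\epsilon)K$ or proves that $OPT>K$. Combined with a binary search on $K$, it is a polynomial-time approximation scheme for the CSP problem.

*Proof:* By Lemma 4, any output is feasible and costs at most $K+6\rho\le(1+\epsilon)K$. If there is no output, every leaf of the search tree has LP value greater than $K$. Every $s$-$t$ path is a route of some leaf, so $OPT>K$.

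By Lemma 2, deletions and updates of $\lambda$ do not decrease the potential. Each pin increases it by more than $\rho$. A chain with $r$ pinned links therefore has potential greater than $4K$, and so it has $z>K$. Thus the recursion has depth at most $r$.

A call with $k$ pinned links makes at most $(k+1)m$ recursive calls. The total number of calls is at most $\sum_{k=0}^r k!\,m^k\le2\,r!\,m^r$. Each call solves at most one more relaxation than it makes recursive calls. This gives the stated count.

Finally, compute a minimum-delay path. If it is infeasible, so is the instance. Otherwise maintain integers $K^-<K^+$ such that $OPT>K^-$ and a feasible path of cost at most $(1+\epsilon)K^+$ is known. Initially $K^-=-1$, and $K^+$ is the cost of the minimum-delay path. Bisection takes $O(\log(2+n\max_e c(e)))$ searches and ends with $K^+=K^-+1\le OPT$. ■

## VI. Lift-and-Project Hierarchies and Lower Bounds

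### A. Acyclic Networks

In this subsection $G$ is acyclic. Let $Q_K\subseteq[0,1]^E$ be the polytope of unit $s$-$t$ flows $x$ satisfying
$$\sum_e d(e)x_e\le\Delta,\qquad \sum_e c(e)x_e\le K .$$
Let $LS^r(Q_K)$ be the result of $r$ rounds of the linear Lovász–Schrijver operator [17], with $LS^0(Q_K)=Q_K$. Let $SA^r(Q_K)$ be level $r$ of the Sherali–Adams hierarchy [23]. It is obtained by multiplying each constraint, including $0\le x_e\le1$, by all products of at most $r$ factors $x_e$ or $1-x_e$, and then linearizing.

We use two standard properties [15], [17].

1) $SA^r(Q_K)\subseteq LS^r(Q_K)\subseteq Q_K$.
2) For $r\ge1$ and any link $e$, each point of $LS^r(Q_K)$ is a convex combination of points of $LS^{r-1}(Q_K)$ whose $e$-coordinate is 0 or 1.

*Lemma 5:* If $G$ is acyclic and $LS^r(Q_K)\ne\emptyset$, then $(E)$ is $r$-consistent for the budget $K$.

*Proof:* Fix a topological order. Let $x\in LS^r(Q_K)$, and let $f_1,\dots,f_k$ be some of the links with $x_{f_i}=1$, listed in that order. The flow $x$ is a convex combination of $s$-$t$ paths, each containing all the $f_i$. Let $H_j$ consist of the links of positive flow whose ends both lie between $s_j$ and $t_j$, inclusive. We show by induction on $r$ that the resulting chain is $r$-consistent.

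The path decomposition shows that its LP value is at most $K$. This settles $r=0$. For $r\ge1$, let $e\in H_j$. Since $x_e>0$, property 2) gives $x'\in LS^{r-1}(Q_K)$ with $x'_e=1$ that agrees with $x$ wherever $x$ is 0 or 1.

By induction, the chain defined by $x'$ and the pinned links $f_1,\dots,f_k,e$ is $(r-1)$-consistent. Its segments are contained in those obtained by pinning $e$ in the original chain. So that pinned chain is also $(r-1)$-consistent, and the original chain is its own witness. The case $k=0$ proves the lemma. ■

*Corollary 1:* Let $G$ be acyclic and $r\ge1$. If $LS^r(Q_K)$ or $SA^r(Q_K)$ is nonempty, then $OPT\le\min\{2,\,1+24/r\}\,K$.

### B. Lower Bounds

The lower bounds use the classical knapsack example with equal items. The counting argument is that of Jeroslow [11], and the linear functional is that of Grigoriev [8]. We include the short proofs.

Let $G_{N,k,M}$ consist of $N>k$ stages in series, where $M\ge2$. Each stage has a *fast* link of cost 1 and delay 0, and a parallel *slow* link of cost 0 and delay $M$. Let $\Delta=M(N-k)-1$.

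If $y_i$ is the flow on the fast link of stage $i$, the cost is $\sum_i y_i$ and the delay constraint reads $\sum_i y_i\ge k+1/M$. Hence $OPT=k+1$.

*Theorem 4:* For $r\ge1$, the supremum of $OPT/z_r$ over instances with $0<z_r<\infty$ lies between $1+1/r$ and $\min\{2,\,1+24/r\}$. In particular, it equals 2 for $r=1$. On acyclic networks, the same holds with $z_r$ replaced by the infimum of the budgets $K$ for which $LS^r(Q_K)$, or $SA^r(Q_K)$, is nonempty.

*Proof:* The upper bounds follow from Lemma 1, Theorems 1 and 2, and Corollary 1.

For the lower bounds, take $k=r$, $N=2r+1$ and $K=r+1/M$. Write $(\xi)_i=\xi(\xi-1)\cdots(\xi-i+1)$, and put
$$\pi(i,j)=\frac{(K)_i\,(N-K)_j}{(N)_{i+j}},\qquad i+j\le r+1 .$$
These numbers are nonnegative because $K\ge r$ and $N-K\ge r$. Also $\pi(0,0)=1$, and $\pi(i,j)=\pi(i+1,j)+\pi(i,j+1)$ for $i+j\le r$.

They therefore define a linear functional on multilinear polynomials of degree at most $r+1$. It assigns the value $\pi(i,j)$ to a product of $i$ factors $y_h$ and $j$ factors $1-y_h$ with distinct indices.

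If $i+j\le r$, the value of such a product multiplied by $\sum_h y_h-K$ is
$$(i-K)\,\pi(i,j)+(N-i-j)\,\pi(i+1,j)=0 .$$
So all lifted cost and delay constraints hold with equality. The flow equations hold identically when the slow links are given the values $1-y_h$.

Thus $SA^r(Q_K)$ is nonempty. So is $LS^r(Q_K)$, and Lemma 5 gives $z_r\le K$. As $M\to\infty$, the ratio $OPT/K$ tends to $1+1/r$. ■

The exponent in Theorem 3 also has the right order.

*Theorem 5:* Let $0<\epsilon<1$ and $k=\lceil1/\epsilon\rceil-1$, and let $M$ be sufficiently large in terms of $\epsilon$. Consider a tree of pin/delete branchings for $G_{N,k,M}$ in which every leaf has LP value at least $OPT/(1+\epsilon)$. The tree has at least $\binom Nk$ leaves, while the network has $2N$ links.

*Proof:* Since $\epsilon k<1$, for large $M$ we have $k+1/M<OPT/(1+\epsilon)$.

Let $p$ be a path with exactly $k$ fast links, and take a leaf that has $p$ as a route. Suppose this leaf permits the fast link at a stage where $p$ is slow. Moving $1/M$ units of flow to that link gives an LP solution of cost $k+1/M$, a contradiction. Hence $p$ is the only route of the leaf with exactly $k$ fast links. There are $\binom Nk$ choices of $p$. ■

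## VII. Multiple Additive Constraints

The closing section of [24] raises the case of several additive constraints. A simpler potential handles this case if every bound may be exceeded slightly.

Let the links carry nonnegative weights $w^1,\dots,w^\ell$, with positive bounds scaled to 1. Call a chain *admissible* if some distribution on its routes has mean at most 1 in every weight. Define $r$-consistency as in Definition 2, with admissibility in place of $z\le K$.

*Theorem 6:* If $(E)$ is $r$-consistent, with $r\ge1$, then some $s$-$t$ path $p$ satisfies $w^i(p)\le1+2\ell^2/r$ for all $i$.

*Proof:* Put $a=w^1+\cdots+w^\ell$ and $\rho=\ell/r$. Let $A_j$ be the $a$-distance across segment $j$, and define
$$\Phi=\sum_j\min\{A_j,\rho\}+\sum_i a(f_i).$$
An admissible chain has $0\le\Phi\le\ell$, and deletions do not decrease $\Phi$.

Suppose $A_j>2\rho$. On an $a$-shortest path across segment $j$, pin the first link $e$ at which the accumulated weight exceeds $\rho$. Let $A'\le\rho$ and $A''$ be the weights before and after $e$. The contribution of this segment changes from $\rho$ to
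$$A'+a(e)+\min\{A'',\rho\}>2\rho .$$

Alternately pass to a witness and make such a pin. Making $r$ pins would give an admissible chain with $\Phi>\ell$. So we reach an admissible chain in which every $A_j\le2\rho$.

Let this chain have $k+1$ segments. Express admissibility as an LP with one variable for each path across each segment. It has $k+1$ convexity equations and $\ell$ weight inequalities. A basic feasible solution has at most $k+1+\ell$ positive variables, with at least one in each segment. Hence at most $\ell$ segments use more than one path.

In each of these segments take an $a$-shortest path, and in every other segment keep the single path used. Each weight of the resulting route is at most $1+2\ell\rho=1+2\ell^2/r$. ■

## VIII. Summary

The unbounded gap of the LP relaxation of the CSP problem does not survive link elimination. With nonnegative costs and delays, repeating the Lagrangian test with all multipliers leaves a worst-case gap of exactly 2. Nesting the test to depth $r$ leaves a gap of $1+\Theta(1/r)$, with no violation of the delay bound. The proof gives a branch-and-bound approximation scheme whose exponent has the best possible order for pin/delete branching. It also determines the convergence rate of two lift-and-project hierarchies on acyclic networks when the cost budget is a constraint.

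Three questions remain. For $r\ge2$ we have not determined the gap exactly, and we know of no instance worse than $1+1/r$. Corollary 1 uses acyclicity, because in a general network the equation $x_e=1$ can be satisfied by a cycle disjoint from the path. Finally, we do not know whether Theorem 6 can keep one of three or more bounds exact at a depth that depends only on $\ell$ and the accuracy.
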